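# Sharp Limits on Improving Depot Replenishment for On-Orbit Servicing with Poisson Launches

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsiveness of an on-orbit servicing (OOS) system depends on how its spare depot is replenished. Ho et al. estimated the mean waiting time under an order-up-to policy and left other policies for future work. This paper determines the largest factor that other policies can gain. The setting is that of their analytical model: finitely many identical modules with exponential lifetimes, one single-spare servicer with independent and identically distributed trip times, Poisson launches of rate $\beta$ with unlimited payload, and a constant lead time $L$. At every depot capacity, no policy reduces the waiting time caused by stockouts by more than a factor $e^{\beta L}$, even if it foresees failures and discards surplus spares. The factor is approached in every such system as the capacity grows. It is also approached at any fixed fill rate, in a family of large fleets, by an open-loop policy that wastes a vanishing fraction of its spares. A second bound limits how much depot capacity a different policy can save. For the geosynchronous example of Ho et al., the factor is 5.93.

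## Nomenclature

| Symbol | Meaning |
|---|---|
| $C$ | depot capacity |
| $D(t)$ | number of failures up to time $t$ |
| $I(t)$ | inventory level, $R(t)-D(t)$ |
| $L$ | lead time |
| $N$ | number of customer modules |
| $P_0$ | idle probability of the servicer when stock is unlimited |
| $q$ | $\Lambda/(\Lambda+\beta)$ |
| $R(t)$ | initial stock plus spares accepted up to time $t$ |
| $S$, $S'$ | trip duration; time from departure until the module is restored |
| $U(t)$ | number of operating modules |
| $W$ | mean waiting time |
| $\alpha$, $\beta$ | module failure rate; launch rate |
| $\Delta$ | excess of $W$ over its no-stockout value |
| $\lambda$, $\Lambda$ | long-run failure rate; maximum failure rate $N\alpha$ |

## I. Introduction

A permanent OOS infrastructure keeps spare modules in orbit so that failed satellites can be repaired quickly. Orbital storage is expensive, and launches are infrequent and must be prepared months ahead. The designer therefore trades depot capacity against waiting time.

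Ho et al. [1] quantified this tradeoff by coupling a finite-source queue to an order-up-to inventory model. Their method approximates the curve of one policy, and they list alternative policies as an extension. Related work, reviewed in [2], optimizes servicing operations numerically [3]. Parametric spare policies for constellations have been evaluated with inventory models and Markov chains [4, 5]. To our knowledge, no earlier result bounds the distance from the order-up-to curve in this system to the best possible curve.

There is room for improvement. An order-up-to policy does not replace the spares consumed while its order is being prepared, so the depot is seldom full. An operator could ship extra units and discard those that do not fit, or invest in failure prediction.

Inventory theory suggests how to measure this gain. Advance knowledge of demand acts like a shorter lead time [6], and its value has been studied for production systems with exogenous demand [7, 8]. With exogenous demand and instantaneous repairs, a factor $e^{\beta L}$ follows at once from the inequality $\mathbb P(\tau+L>x)\le e^{\beta L}\mathbb P(\tau>x)$ for an exponential launch interval $\tau$. That argument does not apply to the OOS system. A stockout leaves a queue behind it, the queue suppresses failures, and the failures determine later orders. Changing the policy thus changes the demand.

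This paper shows that the same factor holds in the closed loop, with no error term and for every trip time distribution with finite mean. The main step runs two systems on different clocks, chosen so that their failures coincide.

The other ingredients have classical origins. Lemma 1 is a sample-path comparison of the kind used for queueing networks [9]. Lemma 2 uses the binomial moments of Takács [10] and is related to results for queues with vacations [11, 12]. The open-loop policy adapts the constant-order policies of lost-sales theory [13].

Section II describes the system. Section III states and proves the bounds and shows that they are sharp. Section IV evaluates them for the example of [1], and Section V concludes.

## II. Overview of the Servicing System and Its Policies

One servicer supports $N$ identical modules. For each repair it takes one spare from the depot, replaces a failed module, and returns. Rockets reach the depot at random times, and the load of each is fixed $L$ hours before it arrives.

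As in the inventory model of [1], a failure claims a spare when it occurs, or becomes a backorder if none is available. The inventory level counts unclaimed spares minus backorders and cannot exceed $C$. Delivered spares that would raise it above $C$ are discarded.

A *policy* chooses the loads. It may also hold the servicer at the depot and change the order of repairs. It may know all the random inputs in advance. We call it *nonanticipating* if it has no advance information about failures. Our lower bounds remain valid if the competing policy faces further restrictions, such as a payload limit or a capacity that also counts claimed spares.

## III. Limits of Replenishment Policies

### A. Problem Statement

The system has three independent random inputs.

1. **Failures.** Let $\xi_1,\xi_2,\dots$ be independent unit exponential variables. Failure $n$ occurs at the time $F_n$ when $\alpha\int_0^tU$ reaches $\xi_1+\dots+\xi_n$. This represents independent exponential lifetimes of rate $\alpha$. We set $D(t)=0$ for $t\le0$.
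2. **Trips.** Trip $n$ lasts $S_n$ and restores a module $S_n'$ after it starts. The pairs $(S'_n,S_n)$ are independent and identically distributed, with $0<S'\le S$ and $\mathbb E[S]<\infty$.
3. **Rockets.** Arrivals form a Poisson process of rate $\beta$. Let $\sigma(t)$ be the last arrival in $(0,t]$, or $0$ if there is none.

Initially $U=N$ and $R=C$. Trip $n$ can start once trip $n-1$ has ended, $D\ge n$, and $R\ge n$. The servicer is *idle* when it is not on a trip, and *starved* when it is idle and $U<N$.

The mean waiting time of a policy $\pi$ is its long-run downtime per failure. By the law of large numbers for the $\xi_n$,

$$W^\pi=\liminf_{n\to\infty}\frac1n\int_0^{F_n}(N-U)\,dt=N\liminf_{n\to\infty}\frac{F_n}{n}-\frac1\alpha. \tag{1}$$

Statements about $W^\pi$ hold almost surely.

The order-up-to policy starts each trip as early as possible and has supply

$$R(t)=C+D(\sigma(t)-L). \tag{2}$$

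Denote its mean waiting time by $W_L(C)$ and its failure rate by $\lambda_L$. Let $W_{\rm ns}$ and $\lambda_{\rm ns}$ be the values in the no-stockout system, where $R=\infty$, and let $P_0=1-\lambda_{\rm ns}\mathbb E[S]$. The Appendix shows that these limits and the corresponding stationary distributions exist. The *excess waiting times* are

$$\Delta^\pi=W^\pi-W_{\rm ns},\qquad \Delta_L(C)=W_L(C)-W_{\rm ns}.$$

The model in [1] takes $S'=S$ and subtracts the mean return time from $W$. That constant cancels in $\Delta$. We do not use the Poisson approximation of demand made in [1].

### B. Main Results

**Theorem 1 (waiting time).** Let $C\ge0$ and $L\ge0$.

(a) Every policy with capacity at most $C$ has $\Delta^\pi\ge\Delta_0(C)$. Loading $C+N$ spares on every rocket and discarding the overflow attains equality.

(b) Every nonanticipating policy with capacity $C$ that almost surely never discards a spare has $\Delta^\pi\ge\Delta_L(C)$.

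(c) The function $L\mapsto e^{-\beta L}\Delta_L(C)$ is nonincreasing. Hence every policy with capacity $C$ satisfies

$$W^\pi\ \ge\ W_{\rm ns}+e^{-\beta L}\,\big(W_L(C)-W_{\rm ns}\big). \tag{3}$$

Parts (a) and (b) are simple comparisons. Part (c) is the main result.

**Theorem 2 (capacity).** Suppose that integers $C,k\ge0$ satisfy

$$e^{\beta L}q^k+q^{C+1}<P_0. \tag{4}$$

Then every policy with capacity at most $C$ has $W^\pi>W_L(C+k)$.

**Theorem 3 (sharpness).**

(a) For any fixed $N,\alpha,\beta,L$ and trip distribution, $\Delta_L(C)/\Delta_0(C)\to e^{\beta L}$ as $C\to\infty$.

(b) Fix $\beta$, $L$, and $x>L$. Let $N\to\infty$ with $\alpha=N^{-1/2}$, $S=S'=N^{-2}$, and $C=\lceil x\Lambda\rceil$. There is a policy $\pi$, whose loads depend only on the intervals between launches, such that

$$\Delta_L(C)\to\frac{e^{-\beta(x-L)}}{\beta},\qquad \Delta^\pi\to\frac{e^{-\beta x}}{\beta},$$

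and the fraction of launched spares that it discards tends to zero.

In part (b), the fill rate formula of [1] at demand rate $\Lambda$ tends to $1-e^{-\beta(x-L)}$, which can be any number in $(0,1)$.

### C. Proof of the Waiting Time Bound

#### 1. Inventory Comparison

**Lemma 1.** Fix the $\xi_n$, the trips, and the arrival times. If a system satisfies $R(t)\le C+D(\sigma(t)-L)$ for all $t$, then none of its failures or trip starts is earlier than under the order-up-to policy (2).

*Proof.* Let $t_n$ be the start of trip $n$. The time $F_n$ is the first $t$ for which

$$\alpha\int_{F_{n-1}}^t\Big(N-n+1+\#\{i<n:t_i+S_i'\le v\}\Big)dv=\xi_n.$$

It is therefore nondecreasing in $F_{n-1},t_1,\dots,t_{n-1}$. Also,

$$t_n\ge\max\{t_{n-1}+S_{n-1},\ F_n,\ \text{first arrival at or after }F_{n-C}+L\},$$

where the last term is omitted for $n\le C$. The order-up-to policy attains equality, so induction on $n$ proves the claim. ∎

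The same induction shows that the no-stockout system is the earliest of all, so $\Delta^\pi\ge0$.

*Proof of Theorem 1(a).* Supply increases only at arrivals, and $I\le C$. Thus $R(t)\le C+D(\sigma(t))$, and Lemma 1 with $L=0$ and Eq. (1) give the bound. Since $I\ge-N$ always, a load of $C+N$ raises the level to $C$. This reproduces Eq. (2) with $L=0$. ∎

*Proof of Theorem 1(b).* Let $\sigma$ be an arrival time. Without discards, $R(\sigma)$ is determined at time $\sigma-L$. Given the information at that time, $D(\sigma)=D(\sigma-L)$ has probability at least $e^{-\Lambda L}$. Hence the requirement $R(\sigma)\le C+D(\sigma)$ forces $R(\sigma)\le C+D(\sigma-L)$ almost surely. Lemma 1 applies. ∎

#### 2. Queueing Identity

We next charge the whole effect of a stockout, including the queue it leaves behind, to the moments when the servicer is starved. Define

$$\varphi_k=\mathbb E[e^{-k\alpha S}],\quad \psi_k=\mathbb E[e^{-\alpha(kS-S')}],\quad w_1=\frac1{\psi_1},\quad w_{k+1}=\frac{w_k(1-\varphi_k)}{\psi_{k+1}},$$

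$$V(u)=\sum_{k=1}^Nw_k\binom uk,\qquad a(u)=\alpha\sum_{k=1}^Nkw_k\binom uk,\qquad c(u)=1-\frac{a(u)}{a(N)}.$$

Then $c(N)=0$ and $0<c(u)\le1$ for $u<N$. Let $T_n$ be the end of trip $n$, and put

$$J_n=\int_0^{T_n}c(U)\mathbf 1\{\text{idle}\}\,dt.$$

**Lemma 2.** Suppose that all $T_n$ are finite and that:

(i) failures have intensity $\alpha U$ in a filtration that contains all trip pairs at time zero and to which the system is adapted;

(ii) for each $n$, the pair $(S'_n,S_n)$ is independent of the value of $U$ at the start of trip $n$.

Then

$$\mathbb E[T_n]=n\Big(\mathbb E[S]+\frac1{a(N)}\Big)+\mathbb E[J_n]+\frac{V(N)-\mathbb E[V(U(T_n))]}{a(N)}. \tag{5}$$

*Proof.* Suppose a trip starts with $u\le N-1$ operating modules and ends with $U'$. Count the $k$-subsets of modules operating at its end according to whether they contain the new module. By (i) and (ii),

$$\mathbb E\binom{U'}k=\varphi_k\binom uk+\psi_k\binom u{k-1}.$$

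Since $w_1\psi_1=1$, $w_k\varphi_k+w_{k+1}\psi_{k+1}=w_k$, and $\binom uN=0$, it follows that $\mathbb E[V(U')]=V(u)+1$.

While the servicer is idle with $U=u$, the drift of $V(U)$ is $-\alpha u[V(u)-V(u-1)]=-a(u)$. Therefore

$$\mathbb E\int_0^{T_n}a(U)\mathbf 1\{\text{idle}\}\,dt=n+V(N)-\mathbb E[V(U(T_n))].$$

Finally, $T_n$ equals $S_1+\dots+S_n$ plus the idle time, and $1=a(U)/a(N)+c(U)$. ∎

Conditions (i) and (ii) hold for the order-up-to and no-stockout systems. In the latter $J_n=0$, so $1/\lambda_{\rm ns}=\mathbb E[S]+1/a(N)$ and $P_0>0$. Equation (5) becomes

$$\mathbb E[T_n]=n/\lambda_{\rm ns}+\mathbb E[J_n]+O(1). \tag{6}$$

Let $\ell_L(C)$ be the stationary mean of $c(U)\mathbf 1\{\text{idle}\}$ under the order-up-to policy. Dividing Eq. (6) by $n$ gives $\lambda_L=(1-\ell_L(C))\lambda_{\rm ns}$. By Eq. (1),

$$\Delta_L(C)=N\lim_{n\to\infty}\frac{\mathbb E[J_n]}n=\frac N{\lambda_{\rm ns}}\,\frac{\ell_L(C)}{1-\ell_L(C)}. \tag{7}$$

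#### 3. Coupling between Two Lead Times

Consider systems A and B that share the $\xi_n$ and the trips, and that start trips as early as possible. System B runs on the clock $t$. System A runs on the clock

$$s(t)=\int_0^t\theta,\qquad \theta=U_B/U_A,$$

with $0/0=1$. We index both systems by $t$. Let $p_A$ and $p_B$ be the total times they have spent on trips, each measured on its own clock.

**Lemma 3.** Suppose the systems start with the same accumulated hazard $\alpha\int U$ and with $p_A\ge p_B$. Suppose also that $R_A\ge R_B$ at all times. Then their failures coincide, $p_A\ge p_B$, and $0\le\theta\le1$. Whenever B is starved and $R_A=R_B$, system A is also starved, $p_A=p_B$, $U_A=U_B$, and $\theta=1$.

*Proof.* The number of restorations is the same nondecreasing function of $p$ in both systems. As long as $p_A\ge p_B$ and the failure counts agree, we have $U_A\ge U_B$ and $U_A\,ds=U_B\,dt$. The hazards then remain equal, and so do the failure counts.

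When $p_A=p_B$, we have $\theta=1$. If B is then on a trip, so is A, which has the same failures and at least the same supply. Thus the continuous, piecewise linear function $p_A-p_B$ cannot become negative.

If B is starved, it has completed exactly $R_B$ trips. If also $R_A=R_B$, then A has completed these trips and cannot start another. ∎

We use the time-change theorem for point processes [14, Ch. II]. If a simple point process has a continuous compensator that tends to infinity, then the images of its points under the compensator form a unit-rate Poisson process, independent of the initial $\sigma$-field.

*Proof of Theorem 1(c).* Write $L=L'+\delta$ with $L'\ge0$ and $\delta>0$. We show that $\Delta_L(C)\le e^{\beta\delta}\Delta_{L'}(C)$.

**Construction.** Start A and B in the initial state. On the clock $t$, generate an independent Poisson process of *candidates* with rate $\beta$. Using independent uniform marks, accept a candidate at time $v$ with probability $\theta(v-)$. At an accepted candidate, set $R_A$ to $C$ plus the number of failures up to time $s(v)-L'$ on A's clock. Give B the same supply after a delay:

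$$R_B(t)=R_A(t-\delta),$$

where $R_A=C$ at negative times. These rules define both systems event by event. Since $R_A$ is nondecreasing, Lemma 3 applies.

**Step 1: A is the order-up-to system with lead time $L'$.** First we check that $s(\infty)=\infty$. Otherwise the total hazard would be finite, and almost surely there would be finitely many failures and accepted candidates. System B would eventually have A's supply and finish every trip available to A. From then on $\theta=1$, a contradiction.

Put the $\xi_n$ and the trips in the initial $\sigma$-field. The accepted candidates have compensator $\beta s(t)$. On A's clock they therefore form a Poisson process of rate $\beta$, independent of the other inputs. In particular, A receives unboundedly many spares and failures. So does B, and all its trips end at finite times.

**Step 2: B is no faster than the order-up-to system with lead time $L$.** Because $\theta\le1$, an accepted candidate $v$ sets $R_A\le C+D(v-L')$, where $D$ counts failures on the clock $t$. System B receives this supply at $v+\delta$, and $v-L'=(v+\delta)-L$.

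Thus B satisfies the hypothesis of Lemma 1 when *all* candidates, shifted by $\delta$, are taken as arrivals. These form a Poisson process on $(\delta,\infty)$, and arrivals before $\delta\le L$ would carry nothing under Eq. (2). If $T_n^L$ refers to the order-up-to system with lead time $L$, then

$$\mathbb E[T_n^L]\le\mathbb E[T_n^B]. \tag{8}$$

**Step 3: Lemma 2 applies to B.** Condition (i) holds in the filtration generated by all trips, all marked candidates, and the failures so far.

Condition (ii) needs care, because A may perform trip $n$ before B does, and this affects which candidates are accepted. However, the construction does not use $(S_n',S_n)$ until A starts trip $n$, and by then $R_A\ge n$. Hence the entire function $\min\{R_B(\cdot),n\}$ is determined without this pair. That function, the $\xi_i$, and the first $n-1$ trips determine B until it starts trip $n$. This proves (ii).

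**Step 4: comparison of starvation costs.** Let $h_B(t)$ equal $c(U_B(t))$ if B is idle and has completed fewer than $n$ trips, and zero otherwise. Define $h_A$ in the same way. Let $Q_t$ be the event that $(t-\delta,t]$ contains no candidate.

The path of B up to time $t$ depends only on the $\xi_i$, the trips, and the marked candidates up to $t-\delta$. It is therefore independent of $Q_t$, and $\mathbb P(Q_t)\ge e^{-\beta\delta}$.

On $Q_t$ we have $R_A(t)=R_B(t)$. Lemma 3 gives $h_B(t)\mathbf 1_{Q_t}\le h_A(t)\theta(t)$. Taking expectations and integrating,

$$e^{-\beta\delta}\,\mathbb E[J_n^B]\le\mathbb E\int_0^\infty h_A\,\theta\,dt=\mathbb E[J_n^A], \tag{9}$$

where $J_n^A$ is measured on A's clock.

Equations (6), (8), and (9) give

$$\mathbb E[T_n^L]-n/\lambda_{\rm ns}\le e^{\beta\delta}\,\mathbb E[J_n^A]+O(1).$$

Multiply by $N/n$ and let $n\to\infty$. By Eqs. (6) and (7), $\Delta_L(C)\le e^{\beta\delta}\Delta_{L'}(C)$. Taking $L'=0$ and using part (a) proves Eq. (3). ∎

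### D. Proof of the Capacity Bound

Let the *queue state* $Z$ consist of $U$ and the remaining times of the current trip, if any. Let $o$ be the idle state with $U=N$. Start the system in state $z$ with inventory level $C$, and cut off all rockets. Define

$$Y=\int_0^\infty\beta e^{-\beta t}c(U)\mathbf 1\{\text{idle}\}\,dt\le1,\qquad G_C(z)=\mathbb E_z[Y],\qquad g_C=G_C(o).$$

**Lemma 4.** Let $\kappa=q\,\mathbb E[e^{-(\beta+\Lambda)S}]$. Then $G_C(z)\le g_C$, $g_0>0$, and $\kappa g_C\le g_{C+1}\le qg_C$.

*Proof.* Apply Lemma 3 with B starting in $z$ and A having already finished the trips for all failures so far. Their supplies are equal. Whenever B incurs cost at time $t$, system A incurs it at the same rate at its own time $s(t)\le t$. Thus $G_C(z)\le g_C$.

With level zero, the first failure starves the servicer, so $g_0>0$.

From $o$ with level $C+1$, the first failure comes with expected discount factor $q$ and leaves level $C$. The first claim then gives $g_{C+1}\le qg_C$. If no failure occurs during the ensuing trip, the system returns to $o$ with level $C$. Given $S$, this has probability at least $e^{-\Lambda S}$, which gives the lower bound. ∎

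From here on, we add *phantom* failures at rate $\alpha(N-U)$. They have no effect on the system. Real and phantom failures together form a Poisson process $\Pi$ of rate $\Lambda$, independent of the rockets.

*Proof of Theorem 2.* Consider the stationary system with zero lead time. The time since the last arrival is exponential with rate $\beta$. Given this time, the queue state just before that arrival has the stationary law, and the arrival sets the level to $C$. Hence

$$\ell_0(C)=\mathbb E[G_C(Z)]. \tag{10}$$

The servicer is idle with probability $1-\lambda_0\mathbb E[S]\ge P_0$. It is starved only if $\Pi$ has at least $C+1$ points since the last arrival, which has probability $q^{C+1}$. Thus $\mathbb P(Z=o)\ge P_0-q^{C+1}$, and Lemma 4 gives

$$(P_0-q^{C+1})\,g_C\le\ell_0(C)\le g_C. \tag{11}$$

Put $r=q^k/(P_0-q^{C+1})$. By Eq. (4), $0<r<e^{-\beta L}\le1$. Then

$$\ell_0(C+k)\le g_{C+k}\le q^kg_C\le r\,\ell_0(C),$$

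so $\Delta_0(C+k)\le r\Delta_0(C)$ by Eq. (7). Also $\Delta_0(C)>0$ by Eq. (11). Theorem 1 now gives

$$\Delta_L(C+k)\le e^{\beta L}r\,\Delta_0(C)<\Delta_0(C)\le\Delta^\pi.\qquad ∎$$

### E. Proof of Sharpness

#### 1. Large Depots

*Proof of Theorem 3(a).* In the stationary system with lead time $L$, condition on the last arrival as in Eq. (10), and place that arrival at time $L$. Then $(Z(0),I(0))$ has the stationary law, and

$$\ell_L(C)=e^{\beta L}\,\mathbb E\int_L^\infty\beta e^{-\beta t}c(U)\mathbf 1\{\text{idle}\}\,dt,$$

where the supply stays at $C+D(0)$ from time $L$ onward.

Compare this system with the cut-off system started from $Z(0)$ with level $C$, using the same inputs. Let $M$ be the number of failures of the cut-off system in $(0,L]$, and fix an integer $m\ge0$. If $M\le m\le I(0)$, neither system lacks a spare before $L$, and their supplies agree afterward. Their queue states then coincide at all times, so

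$$e^{-\beta L}\ell_L(C)\ge\mathbb E[G_C(Z(0))]-g_C\,\mathbb P(I(0)<m)-\mathbb E[Y;M>m]. \tag{12}$$

For $j\le C$, no cost accrues before $L$ on the event $M=j$. The Markov property and Lemma 4 give $\mathbb E[Y\mid M=j]\le g_{C-j}\le\kappa^{-j}g_C$. For $j>C$, we have $Y\le1\le\kappa^{-j}g_C/g_0$. Since $M$ is dominated by a Poisson variable $M'$ of mean $\Lambda L$,

$$\mathbb E[Y;M>m]\le\varepsilon_mg_C,\qquad \varepsilon_m=\mathbb E[\kappa^{-M'};M'>m]/g_0.$$

Here $\varepsilon_m$ does not depend on $C$ and tends to zero as $m\to\infty$.

Now let $C\to\infty$. The deficit $C-I(0)$ is at most the number of points of $\Pi$ in a window of length $L$ plus an exponential time. Hence $\mathbb P(I(0)<m)\to0$.

By the Appendix, the stationary queue states for lead times $L$ and $0$ converge in total variation to the same law. Since $0\le G_C\le g_C$, Eq. (10) gives $\mathbb E[G_C(Z(0))]=\ell_0(C)+o(g_C)$. Equations (11) and (12) yield

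$$\liminf_{C\to\infty}\frac{\ell_L(C)}{\ell_0(C)}\ge e^{\beta L}\Big(1-\frac{\varepsilon_m}{P_0}\Big).$$

Let $m\to\infty$. By Eq. (7) and Theorem 1, $\ell_L/\ell_0\le\Delta_L/\Delta_0\le e^{\beta L}$, which completes the proof. ∎

#### 2. An Open-Loop Policy with Vanishing Waste

*Proof of Theorem 3(b).* Here $\Lambda=\sqrt N$. Let $\tau_j$ be the interval between arrivals $j-1$ and $j$. It equals the interval between the two loading times, so it is known when rocket $j$ is loaded. The policy $\pi$ puts

$$\big\lceil\Lambda\tau_j+\sqrt\Lambda\,\big\rceil$$

spares on rocket $j$, discards the overflow, and serves failures in order as early as possible.

**Upper bound for $\pi$.** Let $X_j=C-I$ just after arrival $j$, and let $\Pi_j$ count the points of $\Pi$ in the preceding interval. Then

$$X_j\le\big(X_{j-1}+\Pi_j-\Lambda\tau_j-\sqrt\Lambda\big)^+.$$

The increments are independent and identically distributed, with mean $-\sqrt\Lambda$ and variance $\Lambda/\beta$. Kingman's bound [15] states that a random walk reflected at zero, with increment mean $-\mu<0$ and variance $v$, has stationary mean at most $v/(2\mu)$. Here this is $\sqrt\Lambda/(2\beta)$.

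Until the next arrival, the number of backorders is at most $X_j+(\Pi(\sigma(t),t]-C)^+$. The reflected walk that dominates $X_j$ is independent of $\tau_{j+1}$, so its time average equals its stationary mean. The second term has time average $\sum_{i>C}q^i=\Lambda q^C/\beta$.

A failure that has a spare is repaired within $N$ trips, which take $1/N$ hours. The upper time average of $N-U$ is therefore at most $\Lambda b$, where

$$b=\frac{q^C}\beta+\frac1{2\beta\sqrt\Lambda}+\frac1N\ \longrightarrow\ \frac{e^{-\beta x}}\beta.$$

The failure rate is then at least $\Lambda(1-\alpha b)$, and

$$\Delta^\pi\le W^\pi\le b/(1-\alpha b). \tag{13}$$

Spares are launched at rate at most $\Lambda+\beta(\sqrt\Lambda+1)$. They are accepted at the failure rate, because $R-D$ is bounded. The discarded fraction thus tends to zero.

**Lower bound for the order-up-to policy.** Let $d$ be the stationary mean of $N-U$. By Eq. (2), $N-U(t)$ is at least $(\Pi(\sigma(t)-L,t]-C)^+$ minus the number of phantoms in that window.

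Whether a time $v<t$ lies in the window depends only on arrivals after $v$, so it is independent of $U(v)$. The expected number of phantoms is thus $\alpha d(L+1/\beta)$. With $\tau$ exponential of rate $\beta$, Jensen's inequality gives

$$d\,\big[1+\alpha(L+1/\beta)\big]\ge\mathbb E\big[(\Lambda(L+\tau)-C)^+\big]=\frac\Lambda\beta e^{-\beta(C/\Lambda-L)}.$$

Since $W_L(C)\ge d/\Lambda$ and $W_{\rm ns}\le1/N$, we obtain $\liminf\Delta_L(C)\ge e^{-\beta(x-L)}/\beta$. Together with Eq. (13) and $\Delta_L(C)\le e^{\beta L}\Delta^\pi$, this proves both limits. ∎

This family also shows that Theorem 2 is asymptotically tight at high fill rates. Equation (13) holds for every $x>0$. Hence, for any $y<L$ and large $N$, the open-loop policy beats the order-up-to policy with $\lceil y\Lambda\rceil$ fewer slots. For any $y>L$, Eq. (4) rules out such a saving by any policy once $x$ and $N$ are large, because $P_0\to1$.

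## IV. Application Example

The example in [1] has $N=50$, $L=2160$ hours, and $1/\beta=1213.4$ hours. Thus $e^{\beta L}\approx5.93$. At every capacity, at least 16.8% of the order-up-to policy's excess waiting time remains under any policy. By Theorem 1(c), shortening the lead time by one day removes less than 2% of the excess.

The phasing rule of [1] gives a mean round trip of 1.9 orbital periods, taking no travel time for the collocated satellite. With the four-hour repair, $\mathbb E[S]<50$ hours. The inequality $P_0\ge1-\Lambda\mathbb E[S]$ gives $P_0\ge0.875$, $0.75$, and $0.375$ for the three values of the mean time between failures (MTBF).

**Table 1. Limits for six designs from [1].**

| MTBF, hours | Required fill rate | $C$ | $W$ estimated in [1], hours | Floor from Eq. (3), hours | Capacity needed to match $W_L(C)$ |
|---:|---:|---:|---:|---:|---:|
| 20000 | 0.95 | 17 | 91.5 | 40.8 | at least 11 |
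| 20000 | 0.99 | 23 | 41.3 | 32.3 | at least 17 |
| 10000 | 0.95 | 32 | 96.6 | 45.8 | at least 18 |
| 10000 | 0.99 | 42 | 48.4 | 37.7 | at least 29 |
| 4000 | 0.95 | 73 | 143.4 | 78.9 | no bound from Eq. (4) |
| 4000 | 0.99 | 98 | 81.7 | 68.5 | at least 54 |

The waiting time floors are indicative, because they insert the approximate values of [1] into Eq. (3). The last column follows from Theorem 2 alone. In the first row, for instance, $q\approx0.7521$ and $e^{\beta L}q^7+q^{11}\approx0.851<0.875$. Every policy with ten slots is therefore worse than the order-up-to policy with seventeen.

## V. Conclusion

In the single-servicer OOS model with Poisson launches, the order-up-to policy is optimal among nonanticipating policies that never discard a spare. Disposal and perfect failure prediction together reduce its excess waiting time by at most a factor $e^{\beta L}$. This holds for every fleet size, capacity, and trip time distribution with finite mean, and the constant cannot be lowered. Larger gains require a change in the architecture, such as more storage or a different launch schedule.

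The proofs use independent trip times and a benchmark without a payload limit, as does the analytical model of [1]. They do not cover trip times tied to individual satellites, several servicers, or several spare types. It also remains open whether condition (4) can be relaxed to $e^{\beta L}q^k<1$, which would make the capacity bound independent of the servicer's load.

## Appendix: Existence and Convergence of Stationary Regimes

Call the order-up-to system *reset* when $Z=o$ and $D(t)=D(\sigma(t)-L)$. Use the same definition for the no-stockout system, letting rockets arrive without effect. Entrances to this state are regeneration times. Each cycle begins with an independent exponential holding time and contains at least one trip.

Consider a moment when no trip is under way. Let $K$ be the sum of $L$, the wait from $L$ hours later until the next arrival, and the durations of the next $N$ trips. If no failure occurs within $K$ hours, the system resets. This has conditional probability at least $\mathbb E[e^{-\Lambda K}]>0$. If a failure precedes the reset, begin a new attempt at that failure, or at the end of the trip already under way. The new attempt begins within $K$ hours. The expected time to reset is therefore at most

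$$\mathbb E[K]\big/\mathbb E[e^{-\Lambda K}], \tag{14}$$

uniformly in $C$.

The cycles thus have finite mean and a density. By the standard theory of regenerative processes [16, Ch. VI], time averages converge almost surely and the state converges in total variation. The stationary law is the expected occupation measure of one cycle divided by the mean cycle length.

Since $F_n\le T_n\le F_{n+N}+S_n$, the sequences $F_n/n$ and $T_n/n$ have the same limit. Moreover, $J_n\le T_n$, and $T_n$ is at most the total length of the first $n$ cycles. Hence $T_n/n$ and $J_n/n$ are uniformly integrable and also converge in mean.

Finally, run the order-up-to and no-stockout systems on the same inputs. They agree until the former first starves. This can happen during the first no-stockout cycle only if that cycle has more than $C$ failures, an event whose probability tends to zero as $C\to\infty$. By dominated convergence and Eq. (14), the contribution of this event to both mean cycle lengths tends to zero. Hence, for every $L$, the stationary law of $Z$ converges in total variation to that of the no-stockout queue, which does not depend on $L$.
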